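\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Pop}{\mathcal{P}}
\setlist[enumerate]{label=\emph{(\alph*)}}

\title{Comparative advantage with unordered treatments:\\ What admission systems can and cannot reveal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Admission cutoffs and lotteries are used to ask whether applicants prefer the programs in which they have a comparative advantage. I show that what can be learned depends on the efficiency of the admission system. In a large market with a strategy-proof mechanism, full take-up, all rankings represented and unrestricted outcomes, the sign of sorting is identified if and only if the assignment is inefficient. If it is efficient, as under serial dictatorship, every distribution of the data is generated both by a Roy model and by a model in which everyone ranks programs in reverse order of comparative advantage. I then consider bounded outcomes and binary instruments whose first stages are known and bounded away from zero. I find, up to a constant, the weakest sorting (uniform across cutoffs) that any test can sign, and a weighted IV statistic that attains this limit. The result needs neither the next-best nor the irrelevance assumption, and the constant does not depend on the number of programs. In a serial dictatorship with $n$ marginal applicants, at least $n^{1/3}$ programs and evenly spread local rankings, the optimal rate is $n^{-1/3}$ under full take-up. It slows to $1/\log n$ if a fixed share of rejected applicants fall back on a random less selective program.
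\end{abstract}

\section{Introduction}

A main reason to estimate the payoffs to unordered treatments is to learn whether individuals select the treatments in which they do relatively well. The answer determines whether a system that honors preferences also raises output. \citet{KLM} study this question with instrumental variables (IV) from admission cutoffs and data on how applicants rank fields of study. They estimate the payoff to field $A$ rather than $B$ among those who prefer $A$, and the payoff to $B$ rather than $A$ among those who prefer $B$. A positive sum points to comparative advantage. \citet{HHKLM} show that the two assumptions behind these estimates, next-best and irrelevance, can be tested, and they reject them jointly in Norway and in Denmark. This leaves open what admission data can say about comparative advantage, with or without the two assumptions.\footnote{Later work on unordered treatments characterizes when 2SLS has proper weights \citep{BS}, which complier effects are identified \citep{Goff,LS}, what can be tested \citep{BHT}, and what can be learned about clusters of treatments \citep{NOS}. For centralized admission, \citet{AANP} derive the propensity scores and \citet{Chen} characterizes the conditional effects that are identified. Sorting compares effects across applicants with opposite preferences, and it can remain unknown when all of these effects are known.}

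I show that the main obstacle lies in the admission system. \citet{HHKLM} describe the Norwegian and Danish systems as serial dictatorships, which are strategy-proof and Pareto efficient. To see whether preferences track gains, one must see what happens when applicants trade seats in the direction of their preferences. An efficient system leaves no such trades. I prove that inefficiency is necessary and sufficient for identification when outcomes are unrestricted, and I determine how much can be recovered when they are bounded.\footnote{\citet{HH} study the empirical content of the Roy model in markets without rationing. \citet{Bertanha} impose the Roy model in centralized assignment in order to bound returns, whereas I ask when the data can distinguish it from its opposite. \citet{AHS} recover selection on gains by adding a shifter of choices to the variation in offers. \citet{Narita} designs welfare-respecting experiments that keep every assignment probability positive. I am not aware of earlier work that ties the identification of sorting to efficiency, or that derives optimal rates for testing it.}

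In Section 2, I set out the model and define positive and negative sorting. In Section 3, I consider strategy-proof mechanisms in large markets with full take-up and all rankings represented. If the mechanism is inefficient, a sum of mean differences gives the sign of sorting. If it is efficient and outcomes are unrestricted, every distribution of the data is consistent with arbitrarily strong sorting of either sign. Grouping programs into fields does not remove the problem: under serial dictatorship, the comparison of \citet{KLM} can indicate comparative advantage for every pair of fields when program effects are the same for everyone.

In Section 4, I assume bounded outcomes and binary instruments with known first stages, and I allow for both next-best and irrelevance defiers. One convex program in the first-stage coefficients gives the weakest sorting that can be signed with $n$ observations. Its residuals are the weights of a test that attains this limit. The upper and lower bounds hold in finite samples, and they differ by a factor that depends only on the error level and the strength of the weakest instrument.

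In Section 5, I evaluate the limit in two cases. With full take-up and a fixed design, I obtain the exact asymptotic error probability, and I bound the information from both sides in terms of the share of applicants who could gain from trade. With a serial dictatorship over many programs and evenly spread local rankings, long chains of cutoffs stand in for trades. Sorting can then be signed, but at the rate $n^{-1/3}$. A fixed share of next-best defiers who fall back at random makes the rate logarithmic.

\section{Sorting with multiple unordered treatments}

\subsection{Models and assumptions}

There are $J\ge 2$ programs. An applicant has potential outcomes $y^j$ and a type $\theta$. The type contains her true strict ranking $\succ$ of the programs, the program $d^z$ she would complete at each value $z$ of the instrument, and whatever else she knows. It also contains her \emph{cell} $c$, which collects the predetermined information that the analyst has, such as her stated ranking and the cutoff she faces. There are finitely many cells, with shares $\pi_c>0$. Her expected outcome in program $j$ is $m^j=\E[y^j\mid\theta]$.

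A \emph{population} is a joint distribution of types and potential outcomes with finite means. The analyst observes $(c,z,d,y)$. I maintain the following throughout.

\begin{assumption}\label{a:iv} IV Assumptions
\begin{enumerate}
\item \textbf{\emph{Exclusion:}} $d=d^z$ and $y=y^d$.
\item \textbf{\emph{Independence:}} given $c$, $z$ is independent of the type and the potential outcomes.
\end{enumerate}
\end{assumption}

\subsection{Positive and negative sorting}

A population has \emph{positive sorting} if there is a vector $\mu$ of \emph{program effects}, common to all applicants, such that almost surely
\begin{equation}\label{eq:roy}
k\succ l\quad\Longrightarrow\quad m^k-\mu_k>m^l-\mu_l .
\end{equation}
This is the model of \citet{Roy} with imperfect foresight and a common non-pecuniary value $-\mu_j$ of each program. The population has \emph{negative sorting} if \eqref{eq:roy} holds with the inequality reversed.

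Under positive sorting, any trade of seats that all participants like raises their total expected outcome, because the program effects cancel.\footnote{This is cyclical monotonicity, as in \citet{Rochet}.} For the same reason, whenever both orderings of $k$ and $l$ occur,
\[
\Gamma_{kl}\equiv\E[y^k-y^l\mid k\succ l]+\E[y^l-y^k\mid l\succ k]>0 .
\]
Under negative sorting, every such trade lowers the total and $\Gamma_{kl}<0$.

These hypotheses are deliberately extreme. Data that cannot separate them cannot separate weaker notions of comparative advantage and disadvantage either. The positive results below use only averages of \eqref{eq:roy} over the applicants who are shifted.

\section{Identification under efficient and inefficient admission}

\subsection{Assuming a common order}

Let $S(\theta)$ be the set of programs that an applicant completes at some value of the instrument that is possible in her cell. The next result applies when the instruments move everyone along the same ladder of programs.

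\begin{lem}\label{l:order}
Suppose there is a numbering $p$ of the programs from $1$ to $J$ and a constant $B$ such that, almost surely, any $k,l\in S(\theta)$ with $k\succ l$ satisfy $p_k>p_l$ and $|m^k-m^l|\le B$. Then for every $H>0$ there are two populations with the same types and the same outcomes $(y^j)_{j\in S(\theta)}$ as the given one, such that the first has positive sorting and the second has negative sorting. Whenever both orderings of $k$ and $l$ occur, $\Gamma_{kl}\ge 2H$ in the first and $\Gamma_{kl}\le-2H$ in the second.
\end{lem}
\begin{proof} See Appendix A. \end{proof}

The three populations generate the same data, and they have the same effects for every group of compliers. Observing the true rankings would not tell them apart.

\begin{cor}\label{c:sd}
Suppose each program has a fixed cutoff $\tau_j$, the instrument shifts a single application score, and each applicant completes the program she truly prefers among those whose cutoff she meets. If expected outcomes are bounded, the conclusion of Lemma \ref{l:order} holds, whatever rankings the applicants state.
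\end{cor}
\begin{proof}
If $k\succ l$ and the applicant completes $l$ at some score, then that score is at least $\tau_l$ and below $\tau_k$. Number the programs in increasing order of their cutoffs.
\end{proof}

The corollary covers regression discontinuity designs, and it would still apply if scores were assigned at random. The two constructed populations need not respect a known bound on outcomes. Section 4 shows what such a bound adds.

\subsection{Identification result}

Now consider a large market in which a cell $c=(g,\succ)$ consists of a priority class $g$ and a ranking. A mechanism gives each cell a distribution $x_c$ over programs. The instrument is the offer, drawn from $x_c$.

\begin{assumption}\label{a:market} Market Assumptions
\begin{enumerate}
\item \textbf{\emph{Strategy-proofness:}} for all $g$, $\succ$ and $\succ'$, the distribution $x_{g,\succ}$ weakly first-order stochastically dominates $x_{g,\succ'}$ with respect to $\succ$. Applicants state their true rankings.
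\item \textbf{\emph{Rich preferences:}} every ranking has a positive share in every class.
\item \textbf{\emph{Full take-up:}} applicants complete the program they are offered.
\end{enumerate}
\end{assumption}

Call a program \emph{attainable} for class $g$ if some ranking receives it with positive probability. The mechanism is \emph{efficient} if there is no other assignment $x'\neq x$ that uses only attainable programs, leaves every enrollment unchanged, and gives every cell a distribution that weakly dominates $x_c$. This is a constrained version of the ordinal efficiency of \citet{BM}, and every ordinally efficient mechanism satisfies it.

\begin{prop}\label{p:iff}
Suppose Assumptions \ref{a:iv}--\ref{a:market} hold and outcomes may take any real value.
\begin{enumerate}
\item If the mechanism is efficient, every distribution of the data is generated by a population with positive sorting and by one with negative sorting. They can be chosen so that all $|\Gamma_{kl}|$ exceed any given number.
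\item If the mechanism is not efficient, there are distinct programs $j_1,\dots,j_L$, with $j_{L+1}=j_1$, and cells $c_1,\dots,c_L$, all determined by the mechanism, such that
\[
\Delta=\sum_{i=1}^{L}\Big(\E[y\mid c_i,\,d=j_{i+1}]-\E[y\mid c_i,\,d=j_i]\Big)
\]
is well defined, strictly positive under positive sorting, and strictly negative under negative sorting.
\end{enumerate}
Hence the sign of sorting is identified if and only if the mechanism is not efficient.
\end{prop}
\begin{proof} See Appendix A. \end{proof}

The estimand $\Delta$ is the effect on total outcomes of a trade that makes all its participants better off. Strategy-proofness matters for the converse: it ensures that if some trade is left unexploited, the lottery actually randomizes applicants along such a trade.\footnote{The link between efficiency and the absence of improvement cycles is due to \citet{BM}; see \citet{KU} for markets with priorities. The consequence of strategy-proofness that I use is a form of the lower invariance property in \citet{MS}.}

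As an example, take deferred acceptance with a single priority class and two programs that each reject some but not all applicants. With one lottery number per applicant, this is a serial dictatorship and part (a) applies. With independent numbers for the two programs, applicants who rank both at the top can receive either one, whichever they prefer, and part (b) applies. The choice of tie-breaking rule thus decides whether the sign of sorting can be learned.

\subsection{How aggregation may mimic comparative advantage}\label{s:agg}

In the data of \citet{KLM}, some applicants are shifted from field $B$ to field $A$ and others from $A$ to $B$. Within one serial dictatorship this can happen only because fields contain several programs. Each of these applicants is shifted to a program with a higher cutoff.

Suppose that $y^j=\xi+b\tau_j$, where $\xi$ is individual ability and $b>0$, and that everyone takes up her offer. Program effects are constant, so no one has a comparative advantage in anything. There are no defiers, so the first-stage test of \citet{HHKLM} passes. Yet the payoff at every cutoff is $b(\tau_k-\tau_l)>0$. Any positively weighted average of these payoffs is positive, for $A$ against $B$ and also for $B$ against $A$.

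This does not show that the conclusion of \citet{KLM} is wrong. It shows that the conclusion needs more than their instruments within a single serial dictatorship, even when next-best and irrelevance hold. One can restrict the program effects, for example to be equal within a field. Or one can use departures from a single order, such as cutoffs that change order between cohorts while program effects stay fixed. The next section accommodates both.

\section{Testing for sorting if auxiliary assumptions fail}

\subsection{Cutoff samples}

From here on a cell is a group of applicants at one cutoff, and $z$ indicates being above it. I treat $z$ as locally randomized. The analyst has $n$ independent observations. Let $P^z_c(j)=P(d=j\mid z,c)$. The \emph{design} consists of $\pi$ and these probabilities, and I take it as known. The first stage and the net share of applicants shifted are
\[
\alpha_c=P_c^1-P_c^0\in\mathbb{R}^J,\qquad s_c=\tfrac12\|\alpha_c\|_1 .
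\]

\begin{assumption}\label{a:cut} Cutoff Assumptions
\begin{enumerate}
\item \textbf{\emph{Binary instrument:}} $P(z=1\mid c)=P(z=0\mid c)=1/2$.
\item \textbf{\emph{Revealed preference:}} $d^1\succeq d^0$.
\item \textbf{\emph{Relevance:}} $s_c\ge\underline{s}>0$ for all $c$.
\item \textbf{\emph{Bounded outcomes:}} $y^j\in[0,1]$ for all $j$.
\end{enumerate}
\end{assumption}

Part (b) says that crossing a cutoff does not make an applicant worse off. She may leave a program other than her stated next-best, and she may enter a program other than the one whose cutoff she crosses. These are the next-best and irrelevance defiers of \citet{HHKLM}.

Let $q_c=P(d^1\ne d^0\mid c)$, which is at least $s_c$. Define the \emph{sorting premium} in cell $c$ as the average gain of those who are shifted, net of program effects:
\[
\gamma_c(\mu)=\E\big[(y^{d^1}-\mu_{d^1})-(y^{d^0}-\mu_{d^0})\mid d^1\ne d^0,\,c\big].
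\]
By Assumption \ref{a:iv}, the reduced form is
\begin{equation}\label{eq:rf}
\rho_c\equiv\E[y\mid z=1,c]-\E[y\mid z=0,c]=\alpha_c^\top\mu+q_c\gamma_c(\mu).
\end{equation}

Program effects lie in a known nonempty, closed and convex set $\M\subseteq[-\frac12,\frac12]^J$ with $\M=-\M$. The default is the whole cube. This is no restriction if both orderings of every pair occur, since sorting of either sign then implies $|\mu_k-\mu_l|\le1$, and $\mu$ can be shifted by a constant. A smaller $\M$ can impose equality within fields, or additivity in field and institution.

Let $\Pop^+(h)$ be the set of populations that satisfy Assumption \ref{a:cut}, generate the design, and have positive sorting for some $\mu\in\M$ with $\gamma_c(\mu)\ge h$ in every cell. Define $\Pop^-(h)$ in the same way, with negative sorting and $\gamma_c(\mu)\le-h$. I call $h$ the \emph{strength} of sorting. Let $R_n(h)$ be the infimum, over all possibly randomized tests, of the largest probability of reporting the wrong sign on $\Pop^+(h)$ and $\Pop^-(h)$.

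\subsection{How to weight the instruments}

Write $x_+=\max\{x,0\}$ and define
\begin{equation}\label{eq:I}
I(h)=\min_{\mu\in\M}\ \sum_c\pi_c\,(hs_c-\alpha_c^\top\mu)_+^2 ,\qquad h_n=\min\{h\ge0: nI(h)\ge1\}.
\end{equation}
Thus $I(h)$ measures how far program effects fall short of imitating a premium of $h$ at every cutoff. It is continuous, nondecreasing and unbounded, with $I(0)=0$, so $nI(h_n)=1$. Let $\nu$ attain the minimum at $h=h_n$, and put
\[
\omega_c=(h_ns_c-\alpha_c^\top\nu)_+,\qquad T=\frac1n\sum_{i=1}^n\omega_{c_i}(2z_i-1)(2y_i-1),\qquad D=\sum_c\pi_c\omega_cs_c .
\]
The ratio $T/D$ is a weighted reduced form divided by a weighted first stage.

\begin{prop}\label{p:minimax}
Suppose Assumptions \ref{a:iv} and \ref{a:cut} hold. For every design, every $\M$ and every $n$:
\begin{enumerate}
\item For $t\ge1$, the test that reports the sign of $T$ errs with probability at most $1/(1+t^2)$ on $\Pop^+(th_n)$ and $\Pop^-(th_n)$.
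\item For $0<t\le1/8$,
\[
R_n\big(t\min\{h_n,1\}\big)\ \ge\ \frac12-\frac{t}{\sqrt{\underline s}} .
\]
\item In any population, with or without sorting, and for any $\mu\in\M$, the root mean squared error of $T/D$ as an estimator of $\sum_c\pi_c\omega_cq_c\gamma_c(\mu)/D$ is at most $h_n$.
\end{enumerate}
\end{prop}
\begin{proof} See Appendix B. \end{proof}

Sorting a few times stronger than $h_n$ is therefore signed reliably by a linear IV statistic. If it is a few times weaker, no use of the joint distribution of outcomes and choices does much better than a coin.\footnote{Obtaining optimal linear procedures from a closest pair of convex hypotheses follows \citet{Donoho}, \citet{GJN} and \citet{AK}. The additional step here is to realize that pair by populations that satisfy \eqref{eq:roy} or its reverse applicant by applicant, and that stay close when the completed program is also observed, for any pattern of defiers.} The populations used in part (b) have $q_c=s_c$, so they contain only the defiers that the first stage reveals. When the first stage is consistent with next-best or irrelevance, the bound therefore continues to hold if that assumption is imposed.

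The weights on the premia in part (c) are nonnegative. They sum to one if $q_c=s_c$ in all cells, and to at least one in general.

\subsection{What remains in large samples}

\begin{cor}\label{c:limit}
Suppose Assumptions \ref{a:iv} and \ref{a:cut} hold, fix the design, and let $\M$ be the cube. Then $h_n$ decreases to
\[
h_\infty=\min\Big\{\tfrac12\Big\|\sum_c\lambda_c\alpha_c/s_c\Big\|_1:\ \lambda\ge0,\ \sum_c\lambda_c=1\Big\}.
\]
If $h_\infty=0$ and $\lambda$ attains the minimum, then $\sum_c\lambda_c\rho_c/s_c=\sum_c\lambda_c(q_c/s_c)\gamma_c(\mu)$ for every $\mu$. If $h_\infty>0$, some population in $\Pop^+(h_\infty/8)$ generates the same data as one in $\Pop^-(h_\infty/8)$.
\end{cor}
\begin{proof} See Appendix B. \end{proof}

Arbitrarily weak sorting can thus be signed exactly when some nonnegative combination of the instruments leaves every enrollment unchanged. This condition involves only the first stage, and it does not require data on rankings. For example, suppose that every program $k$ has one cell, whose instrument only draws applicants into $k$. The shares drawn from the other programs form the rows of a Markov matrix, and any stationary distribution of that matrix is a valid $\lambda$.

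\section{Information in admission systems}

In this section $\M$ is the cube.

\subsection{Assuming full take-up}

Suppose that everyone in cell $c$ completes $k_c$ above the cutoff and $l_c\neq k_c$ below it, so that $\alpha_c^\top\mu=\mu_{k_c}-\mu_{l_c}$. Define
\[
\I=\min_{\mu\in\mathbb{R}^J}\sum_c\pi_c(1-\alpha_c^\top\mu)_+^2,\qquad
G=\max\Big\{\sum_cf_c:\ 0\le f\le\pi,\ \sum_cf_c\alpha_c=0\Big\}.
\]
The number $G$ measures inefficiency. It is the largest share of the rejected applicants who could move from their next-best to their preferred program by trading seats among themselves. Let $K/J^2$ be the largest total share of the cells with a given pair $(k,l)$.

\begin{prop}\label{p:info}
Suppose Assumptions \ref{a:iv} and \ref{a:cut} hold with full take-up.
\begin{enumerate}
\item For a fixed design and any $\eta>0$, $R_n(\eta/\sqrt n)\to\Phi(-\eta\sqrt{\I})$, where $\Phi$ is the standard normal distribution function.
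\item For every design,
\[
G\ \le\ \I\ \le\ \min\big\{JG,\ G+2\sqrt{2KG}\big\}.
\]
\end{enumerate}
\end{prop}
\begin{proof} See Appendix C. \end{proof}

Part (a) shows that $\I$ is the information about sorting in one observation. Part (b) is the quantitative form of Proposition \ref{p:iff}. If $K$ is bounded, a nearly efficient system is nearly uninformative about weak sorting, however many programs it has. The lower bound can hold with equality, and Appendix C gives designs that attain both upper bounds up to a constant.

Since $I(h)\ge h^2\I$, we also have $h_n\le(nG)^{-1/2}$ for every $n$. To learn the sign of sorting of strength $h$, it is therefore enough to leave on the order of $1/h^2$ applicants with an unexploited trade, whatever the size of the market.

\subsection{Assuming serial dictatorship}

A serial dictatorship has $G=0$, but bounded outcomes still carry some information. Consider a chain of $L$ cutoffs in which each next-best program is the preferred program at the following cutoff. The program effects telescope along the chain, so they contribute at most $1/L$ to the average payoff.\footnote{\citet{BE} use such vacancy chains to interpret 2SLS as the effect of expanding a program, and they note that the chain telescopes under constant effects.} Long chains must use pairs of programs with similar cutoffs, and few applicants rank such pairs together. Next-best defiers shorten the chains.

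To evaluate these forces, let there be programs $0,1,\dots,J$ in increasing order of their cutoffs, where program $0$ is open to all.

\begin{assumption}\label{a:sd} Serial Dictatorship Design
\begin{enumerate}
\item \textbf{\emph{Spread:}} there is one cell for each stated pair $(k,l)$ with $0\le l<k\le J$. Its share is within a factor $\kappa\ge1$ of $2/(J(J+1))$.
\item \textbf{\emph{Defiers:}} above the cutoff, everyone in cell $(k,l)$ completes $k$. Below it, a share $1-\varepsilon$ completes $l$, and the remaining share $\varepsilon\in[0,1]$ is spread evenly over $0,\dots,k-1$.
\end{enumerate}
\end{assumption}

Part (b) restricts only the first stage. Who defies may depend on potential outcomes in any way. The case $\varepsilon=1$ amounts to having no information on next-best alternatives.

\begin{prop}\label{p:rate}
Suppose Assumptions \ref{a:iv}, \ref{a:cut} and \ref{a:sd} hold. Let
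\[
r=\max\{1/J,\ n^{-1/3}\},\qquad \psi=\frac{\varepsilon}{\log(1+\varepsilon/r)},
\]
with $\psi=r$ if $\varepsilon=0$. Then for all $n$, $J$ and $\varepsilon$,
\[
\frac{\psi}{12\sqrt\kappa}\ \le\ \min\{h_n,1\}\ \le\ h_n\ \le\ 36\sqrt\kappa\,\psi .
\]
\end{prop}
\begin{proof} See Appendix D. \end{proof}

Here $\underline s=1$, so by Proposition \ref{p:minimax}, $\psi$ is the optimal rate for signing sorting. Suppose that $J\ge n^{1/3}$. Without defiers the rate is $n^{-1/3}$, compared with $n^{-1/2}$ in a system with $G$ bounded away from zero. Defiers do not affect the rate as long as $\varepsilon$ is of order $n^{-1/3}$ or smaller. For any fixed $\varepsilon>0$ the rate is of order $\varepsilon/\log n$.

Accurate next-best data thus turn a logarithmic rate into a polynomial one. A fixed share of such defiers takes the rate back to logarithmic, and the rankings then improve only the constant. This is consistent with the finding of \citet{HHKLM} that a few defiers cause little bias in a single payoff. Inference on sorting adds up payoffs along a chain, and defiers leave the chain at every link.

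\section{Conclusion}

I asked when admission data can show that applicants sort on comparative advantage. With a strategy-proof mechanism, rich preferences, full take-up and unrestricted outcomes, they can do so exactly when the mechanism leaves a trade unexploited. With bounded outcomes, the first stage determines the weakest sorting that can be signed, whether or not next-best and irrelevance hold, and a weighted IV statistic attains that limit up to a constant.

For applied work, the results suggest computing \eqref{eq:I} at the level of programs before looking at outcomes, under each restriction on program effects that one is willing to entertain. The testing results take the first stage as known, treat cutoffs as locally randomized, and measure strength by the smallest premium across cells. Estimating the first stage when cells are small is a further problem, to which the lower bounds apply but the upper bounds need not. The same questions arise wherever seats are rationed by preference and priority, as in school choice, public housing and the placement of workers.

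\appendix
\part*{Appendix}

\section{Proof of the Identification Result}

\subsection{A Common Order}

\begin{proof}[Proof of Lemma \ref{l:order}]
Let $\mu_j=-(B+JH)p_j$. For $j\in S(\theta)$ put $U^j=m^j-\mu_j$. If $k\succ l$ are both in $S(\theta)$, then $p_k-p_l\ge1$, so
\[
U^k-U^l\ge-B+(B+JH)=JH .
\]
Now take $j\notin S(\theta)$. If some element of $S(\theta)$ is ranked below $j$, let $l$ be the best such element and put $U^j=U^l+iH$, where $j$ is $i$ positions above $l$. Otherwise let $l$ be the worst element of $S(\theta)$ and put $U^j=U^l-iH$, where $j$ is $i$ positions below $l$. Consecutive elements of $S(\theta)$ are fewer than $J$ positions apart, so $U$ rises by at least $H$ at each step up the ranking.

Redefine $y^j=U^j+\mu_j$ for $j\notin S(\theta)$, and leave the other outcomes unchanged. The new outcomes are integrable functions of $\theta$, so Assumption \ref{a:iv} still holds. We now have $m^j-\mu_j=U^j$ for all $j$, which gives \eqref{eq:roy}. The program effects cancel in $\Gamma_{kl}$, so $\Gamma_{kl}\ge2H$. For negative sorting, apply this construction to $-y$ and change the sign of the resulting outcomes.
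\end{proof}

\subsection{Efficiency and Cycles}

\begin{proof}[Proof of Proposition \ref{p:iff}]
Draw an arc from program $l$ to program $k$ if some cell has $k\succ l$, $x_c(k)>0$ and $x_c(l)>0$. I show that a directed cycle implies inefficiency and the conclusion of (b), and that the absence of one implies efficiency and the conclusion of (a).

\medskip\noindent\emph{Case 1: there is a cycle.} Let it be $j_1\to\dots\to j_L\to j_1$, and let $c_i$ be a cell that generates the arc from $j_i$ to $j_{i+1}$. For each $i$, move the same small mass of cell $c_i$ from $j_i$ to $j_{i+1}$. This uses attainable programs, preserves enrollments, and moves applicants only to programs they strictly prefer. The mechanism is therefore not efficient.

Both conditioning events in each term of $\Delta$ have positive probability. By independence, and because $\mu$ telescopes around the cycle,
\[
\Delta=\sum_i\E\big[(m^{j_{i+1}}-\mu_{j_{i+1}})-(m^{j_i}-\mu_{j_i})\mid c_i\big]
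\]
for every $\mu$. Everyone in $c_i$ prefers $j_{i+1}$ to $j_i$. Each term is thus strictly positive under positive sorting and strictly negative under negative sorting.

\medskip\noindent\emph{Case 2: there is no cycle.} Then there is a numbering $p$ with $p_k>p_l$ on every arc from $l$ to $k$. Given a distribution of the data, let the type be the cell. For $j$ in the support of $x_c$, let $y^j$ have the observed distribution of $y$ given $c$ and $d=j$, and set the other outcomes to zero. This population generates the data. It has finitely many types and $S(\theta)$ is the support of $x_c$, so Lemma \ref{l:order} gives the conclusion of (a).

It remains to show that the mechanism is efficient. Take $c=(g,\succ)$. I claim that
\begin{equation}\label{eq:claim}
x_c(l)>0,\quad k\succ l,\quad k\text{ attainable for }g\qquad\Longrightarrow\qquad p_k>p_l .
\end{equation}
Let $\succ'$ be obtained from $\succ$ by moving $k$ to the top, and let $c'=(g,\succ')$. The sets $\{j:j\succ l\}$ and $\{j:j\succeq l\}$ are upper sets of both rankings. Strategy-proofness, applied in both directions, shows that each has the same probability under $x_c$ and $x_{c'}$. Hence $x_{c'}(l)=x_c(l)>0$. The set $\{k\}$ is an upper set of $\succ'$, so $x_{c'}(k)$ is at least the probability of $k$ under any other ranking in class $g$. Hence $x_{c'}(k)>0$. Cell $c'$ has a positive share and generates the arc from $l$ to $k$, which proves \eqref{eq:claim}.

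Suppose $x'\ne x$ uses only attainable programs and weakly dominates $x$ in every cell. In each cell, the quantile coupling gives $d\sim x_c$ and $d'\sim x'_c$ with $d'\succeq d$. By \eqref{eq:claim}, $p_{d'}>p_d$ whenever $d'\ne d$, and this has positive probability in some cell. The population average of $p$ is then strictly higher under $x'$, so enrollments cannot all be unchanged.
\end{proof}

\section{Proof of the Optimality of the Weighted Test}

\subsection{Upper Bounds}

\begin{proof}[Proof of Proposition \ref{p:minimax}(a) and (c)]
The objective in \eqref{eq:I} is convex and differentiable, with gradient $-2\sum_c\pi_c\omega_c\alpha_c$ at $\nu$. Put $b=\sum_c\pi_c\omega_c\alpha_c^\top\nu$. The first-order condition and $\M=-\M$ give
\begin{equation}\label{eq:foc}
\Big|\sum_c\pi_c\omega_c\alpha_c^\top\mu\Big|\le b\qquad\text{for all }\mu\in\M .
\end{equation}
Since $\omega_c^2=\omega_c(h_ns_c-\alpha_c^\top\nu)$ and $\sum_c\pi_c\omega_c^2=1/n$, we also have
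\begin{equation}\label{eq:D}
h_nD=b+1/n .
\end{equation}
The statistic $T$ has mean $\sum_c\pi_c\omega_c\rho_c$ and variance at most $n^{-1}\sum_c\pi_c\omega_c^2=n^{-2}$. By \eqref{eq:rf} and \eqref{eq:foc},
\[
\Big|\E T-\sum_c\pi_c\omega_cq_c\gamma_c(\mu)\Big|\le b .
\]
The root mean squared error in (c) is thus at most $(b+1/n)/D=h_n$.

If $\gamma_c(\mu)\ge th_n$ in all cells, then $q_c\ge s_c$ and \eqref{eq:D} give $\E T\ge th_nD-b\ge t/n$. Cantelli's inequality gives $P(T\le0)\le1/(1+t^2)$. The negative case is symmetric.
\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Proposition \ref{p:minimax}(b)]
Let $h=\min\{h_n,1\}$, so that $nI(h)\le1$. Let $\nu$ now attain the minimum in \eqref{eq:I} at this $h$, and put $u_c=(h-\alpha_c^\top\nu/s_c)_+$. Then $I(h)=\sum_c\pi_cs_c^2u_c^2$.

\medskip\noindent\emph{Choices.} In cell $c$, let a share $\min\{P_c^0(j),P_c^1(j)\}$ have $d^0=d^1=j$. The remaining share is $s_c$. For these movers, draw $d^0=l$ with probability $(-\alpha_c(l))_+/s_c$ and, independently, $d^1=k$ with probability $(\alpha_c(k))_+/s_c$. The two distributions have disjoint supports, and the construction reproduces the design. Assign rankings in any way such that $d^1\succeq d^0$.

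Let $\nu_c^0$ and $\nu_c^1$ be the means of $\nu_{d^0}$ and $\nu_{d^1}$ among the movers. Then $\nu_c^1-\nu_c^0=\alpha_c^\top\nu/s_c\in[-1,1]$.

\medskip\noindent\emph{Outcomes.} Let the program effects be $\mu=-t\nu\in\M$, and write $U^j=m^j+t\nu_j$. An applicant who stays in $j$ has $m^j=1/2$. An applicant who moves from $l$ to $k$ has
\[
m^l=\tfrac12+t(\nu_k-\nu_c^1),\qquad m^k=\tfrac12+t(\nu_l-\nu_c^0)+tu_c .
\]
Her expected outcome in each of the two programs thus depends on the identity of the other one, which the analyst does not see. For every mover,
\[
U^k-U^l=t(\nu_c^1-\nu_c^0+u_c)=t\max\{h,\ \alpha_c^\top\nu/s_c\}\in[th,\,t].
\]
Moreover $|U^l-\frac12|\le3t/2$, so all values of $U$ specified so far lie within $5t/2$ of $1/2$. Choose the remaining $U^j$ within $3t$ of $1/2$ so that $U$ represents the applicant's ranking, and put $m^j=U^j-t\nu_j$. Then $|m^j-\frac12|\le7t/2<1/2$ for all $j$. Let $y^j$ be Bernoulli with mean $m^j$ given the type.

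This population is in $\Pop^+(th)$. Replacing each $y^j$ by $1-y^j$ and $\mu$ by $-\mu$ gives a population in $\Pop^-(th)$.

\medskip\noindent\emph{Distance between the two.} The distribution of $(c,z,d)$ is the same in both. Origins and destinations of movers are independent, so $\nu_k-\nu_c^1$ has mean zero given $l$, and $\nu_l-\nu_c^0$ has mean zero given $k$. It follows that $y$ is Bernoulli with mean $1/2$ given $(c,\,z=0,\,d)$ in both populations. Given $(c,\,z=1,\,d=k)$, it is Bernoulli with mean $\frac12\pm\delta_{ck}$, where
\[
\delta_{ck}=tu_c\,(\alpha_c(k))_+/P_c^1(k).
\]
The Hellinger affinity of these two Bernoulli distributions is $(1-4\delta_{ck}^2)^{1/2}\ge1-4\delta_{ck}^2$. Using $(\alpha_c(k))_+\le P_c^1(k)$, the affinity $A$ for one observation satisfies
\[
1-A\le\sum_c\frac{\pi_c}2\sum_kP_c^1(k)\,4\delta_{ck}^2\le2t^2\sum_c\pi_cs_cu_c^2\le\frac{2t^2I(h)}{\underline s}.
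\]
Let $V$ be the total variation distance between the two distributions of the sample. Every test errs with probability at least $(1-V)/2$ in one of the populations, and $V^2\le1-A^{2n}$ \citep[Chapter 2]{Tsy}. Since $1-A^{2n}\le2n(1-A)\le4t^2/\underline s$, the result follows.
\end{proof}

\subsection{The Large-Sample Limit}

\begin{proof}[Proof of Corollary \ref{c:limit}]
We have $I(h)=0$ if and only if $h\le\max_{\mu\in\M}\min_c\alpha_c^\top\mu/s_c$, so $h_n$ decreases to this number. By the minimax theorem, and because $\max_{\mu\in\M}v^\top\mu=\frac12\|v\|_1$, it equals $h_\infty\le1$. If $h_\infty=0$, the stated identity follows from \eqref{eq:rf}. If $h_\infty>0$, use the preceding construction with $h=h_\infty$ and $t=1/8$. All $u_c$ are then zero, so the two populations generate the same data.
\end{proof}

\section{Proof of the Information Bounds}

I first record the properties of the problem that defines $\I$. Sort the entries of any $\mu$ and shrink each consecutive gap that exceeds one to one. This does not increase any term of the objective. There is thus a minimizer $\nu$ with range at most $J-1$, which I center at zero. Its residuals $e_c=(1-\alpha_c^\top\nu)_+$ lie in $[0,J]$. The first-order condition, and its inner product with $\nu$, give
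\begin{equation}\label{eq:circ}
\sum_c\pi_ce_c\alpha_c=0,\qquad \sum_c\pi_ce_c=\sum_c\pi_ce_c^2=\I .
\end{equation}

\subsection{The Exact Error Probability}

\begin{proof}[Proof of Proposition \ref{p:info}(a)]
Let $h=\eta/\sqrt n$ and $X_i=e_{c_i}(2z_i-1)(2y_i-1)$, so that $|X_i|\le J$.

\medskip\noindent\emph{Upper bound.} If $\I=0$, toss a coin. Otherwise report the sign of $\sum_iX_i$. On $\Pop^+(h)$, \eqref{eq:rf} and \eqref{eq:circ} give $\E X_i\ge h\I$ and $\operatorname{var}(X_i)\le\I$. Take any sequence of such populations, and pass to a subsequence along which the variance converges to some $\sigma^2\le\I$. The summands are bounded, so $n^{-1/2}\sum_i(X_i-\E X_i)$ converges in distribution to $N(0,\sigma^2)$. An error requires this variable to be at most $-\eta\I$. The limit superior of the error probability is therefore at most $\Phi(-\eta\sqrt\I)$. The negative case is symmetric.

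\medskip\noindent\emph{Lower bound.} Let $\mu=-h\nu$, $m^{k_c}=(1+he_c)/2$ and $m^{l_c}=(1-he_c)/2$. Each applicant's gain net of program effects is $h(e_c+\alpha_c^\top\nu)\ge h$. Choose her other expected outcomes within $O(h)$ of $1/2$ so that \eqref{eq:roy} holds, and let outcomes be Bernoulli. For large $n$ this population is in $\Pop^+(h)$, and its reflection $y\mapsto1-y$ is in $\Pop^-(h)$. If $\I=0$, the two generate the same data. Otherwise the log likelihood ratio is
\[
\sum_i\log\frac{1+hX_i}{1-hX_i}=2h\sum_iX_i+O(nh^3).
\]
Here $\E X_i=\pm h\I$ and $\E X_i^2=\I$, so it converges in distribution to $N(\pm2\eta^2\I,\,4\eta^2\I)$. The test that reports its sign minimizes the sum of the two error probabilities, and each of its error probabilities tends to $\Phi(-\eta\sqrt\I)$.
\end{proof}

\subsection{Information and Inefficiency}

\begin{proof}[Proof of Proposition \ref{p:info}(b)]
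For any $f$ that is feasible in the definition of $G$,
\[
\sum_cf_c=\sum_cf_c(1-\alpha_c^\top\nu)\le\sum_c\pi_ce_c=\I ,
\]
so $G\le\I$. By \eqref{eq:circ}, $f_c=\pi_ce_c/J$ is feasible, so $\I\le JG$.

For the last bound we may assume $G>0$. Linear programming duality gives a vector $\zeta$ with\footnote{For unweighted graphs this is the duality between rankings and Eulerian subgraphs in \citet{Gupte}.}
\[
G=\sum_c\pi_c(1-\zeta_{k_c}+\zeta_{l_c})_+ .
\]
Label the programs so that $\zeta_1\le\dots\le\zeta_J$, and fix an integer $w\ge1$. Let $Q$ be the union of the intervals $[\zeta_i-1,\zeta_i+1]$ over the labels $i$ that are multiples of $w$. Let $\mu_j$ be the length of $Q\cap(-\infty,\zeta_j]$. Then $\mu$ is nondecreasing, its increments are no larger than those of $\zeta$, and its range is at most $2J/w$.

Compare the residuals $(1-\mu_k+\mu_l)_+$ and $(1-\zeta_k+\zeta_l)_+$ in a cell with pair $(k,l)$.
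\begin{itemize}
\item If $k<l$, the first residual is at most the second, and it is at most $1+2J/w$.
\item If $k\ge l+w$, some multiple of $w$ lies between $l$ and $k$, so $\mu_k-\mu_l\ge\min\{1,\zeta_k-\zeta_l\}$. The first residual is again at most the second, and it is at most one.
\item If $0<k-l<w$, the first residual is at most one. These cells have total share at most $K(w-1)/J$.
\end{itemize}
Summing the squared residuals of $\mu$ gives
\[
\I\le(1+2J/w)\,G+K(w-1)/J .
\]
Choosing $w=\lceil J\sqrt{2G/K}\,\rceil$ yields $\I\le G+2\sqrt{2KG}$.
\end{proof}

Two cells of equal size with opposite pairs have $G=\I=1$. For the upper bounds, give the pair $(1,J)$ the share $J^{-3}$, and divide the rest equally among the pairs with $k>l$. Then $K\le4$. Every cycle uses the small cell and has at most $J$ arcs, so $G\le J^{-2}$. On the cycle $1\to2\to\dots\to J\to1$, the residuals sum to at least $J$ and the reciprocals of the shares sum to at most $2J^3$. The Cauchy--Schwarz inequality gives $\I\ge1/(2J)$, which is the order of both upper bounds.

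\section{Proof of the Rate Under Serial Dictatorship}

I now prove Proposition \ref{p:rate}. For $t\ge1$ we have $I(th)\ge t^2I(h)$, because $\mu/t\in\M$ whenever $\mu\in\M$. Changing the cell shares by a factor of at most $\kappa$ therefore changes $h_n$ by a factor of at most $\sqrt\kappa$. The inequalities $x/(1+x)\le\log(1+x)\le x$ give
\[
r\le\psi\le r+\varepsilon\le2 .
\]
It is thus enough to show that $\psi/12\le h_n\le36\psi$ when all cells have the same share.

Adding a constant to $\mu$ changes nothing, so I take $\mu\in[0,1]^{J+1}$. Let $\bar\mu_k$ be the mean of $\mu_0,\dots,\mu_{k-1}$. Then $s_c=1$ and
\[
\alpha_{kl}^\top\mu=(1-\varepsilon)(\mu_k-\mu_l)+\varepsilon(\mu_k-\bar\mu_k).
\]
Expressions of the form $\varepsilon^{-1}\log(1+\varepsilon x)$ are read as $x$ when $\varepsilon=0$.

\subsection{Upper Bound}

\begin{proof}
For any weights $\lambda\ge0$, the Cauchy--Schwarz inequality and $I(h_n)=1/n$ give
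\begin{equation}\label{eq:dual}
h_n\sum_c\lambda_c\le\max_\mu\sum_c\lambda_c\alpha_c^\top\mu+\Big(\frac1n\sum_c\frac{\lambda_c^2}{\pi_c}\Big)^{1/2}.
\end{equation}
Taking $\lambda=\pi$ shows that $h_n\le2$, which is enough if $r>1/2$.

Suppose $r\le1/2$, and let $w=\lceil Jr\rceil$. Then $Jr\le w\le2Jr$ and $J+1-w\ge J/2$. For $k=w,\dots,J$ put
\[
v_k=\frac1{w+\varepsilon(k+1)},\qquad\lambda_{kl}=\frac{v_k}w\quad\text{for }k-w\le l<k ,
\]
and give all other cells weight zero. Using $\mu_k-\bar\mu_k=(k+1)(\bar\mu_{k+1}-\bar\mu_k)$,
\[
\sum_c\lambda_c\alpha_c^\top\mu=\frac{1-\varepsilon}w\sum_{i=1}^w\sum_{k=w}^Jv_k(\mu_k-\mu_{k-i})+\sum_{k=w}^J\varepsilon(k+1)v_k\,(\bar\mu_{k+1}-\bar\mu_k).
\]
In the first term, the partial sums of $\mu_k-\mu_{k-i}$ are at most $i\le w$, and $v_k$ is positive, nonincreasing and at most $1/w$. In the second term, the tail sums of $\bar\mu_{k+1}-\bar\mu_k$ are at most one, and $\varepsilon(k+1)v_k$ is nondecreasing and lies in $[0,1]$. Summation by parts shows that each term is at most one.

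Next,
\[
\sum_c\frac{\lambda_c^2}{\pi_c}\le J^2\sum_{k=w}^J\frac{v_k^2}w\le\frac{J^3}{w^3}\le r^{-3}\le n .
\]
Finally, since $w+\varepsilon(w+1)\le3w$ and the logarithm is concave,
\[
\sum_c\lambda_c=\sum_{k=w}^Jv_k\ge\int_0^{J/2}\frac{dx}{3w+\varepsilon x}\ge\frac1\varepsilon\log\Big(1+\frac\varepsilon{12r}\Big)\ge\frac1{12\psi}.
\]
Substituting into \eqref{eq:dual} gives $h_n\le36\psi$.
\end{proof}

\subsection{Lower Bound}

\begin{proof}
Let $\delta=r^3/(r+\varepsilon)^2\le r$ and $w=J\delta$, which need not be an integer. Put
\[
v_i=\frac1{w+\varepsilon i},\qquad N=\sum_{i=1}^Jv_i,\qquad\mu_k=\frac1N\sum_{i=1}^kv_i .
\]
With $x=\varepsilon/r$ we have $1+\varepsilon/\delta=1+x(1+x)^2\le(1+x)^3$. Hence
\[
N\le\varepsilon^{-1}\log(1+\varepsilon/\delta)\le3/\psi .
\]
The $v_i$ are nonincreasing, so $\mu_k-\mu_l\ge(k-l)v_k/N$ and $\mu_k-\bar\mu_k\ge kv_k/(2N)$. In particular $\alpha_{kl}^\top\mu\ge0$ in all cells. If $k-l\ge w$, then also $k\ge w$, and
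\[
\alpha_{kl}^\top\mu\ge\frac{v_k}N\Big((1-\varepsilon)w+\frac{\varepsilon k}2\Big)\ge\frac{v_k}N\cdot\frac{w+\varepsilon k}4=\frac1{4N}\ge\frac\psi{12}.
\]
At this $\mu$ and $h=\psi/12$, only cells with $k-l<w$ contribute to \eqref{eq:I}, and each has a residual of at most $\psi/12$.

If $r=1/J$, then $w\le1$ and there are no such cells. Otherwise $r=n^{-1/3}$. There are at most $Jw$ such cells, with total share at most $2\delta$, so
\[
I(\psi/12)\le\frac{2\delta(r+\varepsilon)^2}{144}=\frac{r^3}{72}<\frac1n .
\]
In both cases $h_n\ge\psi/12$.
\end{proof}

\end{document}
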